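# Relative Entropy Is the Only Universally Estimable Divergence for Finite-Alphabet Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines which measures of dissimilarity between two finite-alphabet sources can be estimated universally. The first source is an arbitrary stationary ergodic process, and the second (the reference) is an unknown Markov or hidden Markov source. We show that a functional of such pairs has a consistent estimator and obeys the data processing inequality for indecomposable finite-state channels if and only if it is a nondecreasing function of the Kullback–Leibler divergence rate, continuous except possibly at zero and infinity. No additivity, continuity, or functional form is assumed. If the reference may also be an arbitrary ergodic source, only constants remain. The proof combines a version of the Ornstein–Weiss theorem for sliding-block codes with exact channel conversions between a hidden Markov reference and the uniform source.**

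***Index Terms*—Data processing inequality, divergence estimation, finite observability, finite-state channels, hidden Markov sources, Rényi divergence, universal methods.**

## I. Introduction

There are many ways to measure how far one source is from another, yet work on universal estimation has concentrated on one of them, the Kullback–Leibler divergence rate. This paper shows that, among measures that respect data processing, there is no alternative.

An estimator observes $z^n$ from a stationary ergodic source $q$ and $x^n$ from a Markov or hidden Markov reference $p$. It knows neither source. For such pairs the divergence rate is

$$D(q\|p)=\lim_{n\to\infty}\frac1n\log\frac{q(Z^n)}{p(Z^n)}=S(q\|p)-H(q)\quad\text{a.s.},\tag{1}$$

where $H(q)$ is the entropy rate and $S(q\|p)$ is the limit of $-\frac1n\log p(Z^n)$.

Ziv and Merhav [20] estimated (1) by cross parsing, for independent Markov sources. Cai, Kulkarni, and Verdú [4] did so by block sorting and by context tree weighting, and allowed the two Markov sources to be dependent. Waiting times estimate $S(q\|p)$ under mixing or decoupling conditions on the reference [9], [5], and a modified cross parsing is consistent for independent hidden Markov sources [1]. Other dissimilarities computed by compression [2], [10] are discussed in [4] as heuristics. This raises the question of what else such an algorithm could converge to.

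For a single source, Ornstein and Weiss [13] proved that every universally estimable isomorphism invariant is a continuous function of entropy; see also Gutman and Hochman [8]. Their theorem does not apply here. Distinct ergodic sources are mutually singular, so a measurable code can act on each of them separately and need not preserve divergence. Data processing can be required only of channels with limited memory. These have many invariants besides entropy: an invertible sliding-block code preserves every Rényi entropy rate.

For pairs of distributions, data processing and additivity characterize the mixtures of Rényi divergences, under a finiteness condition [12]. Matsumoto [11] singled out relative entropy by adding an asymptotic continuity axiom. His proof converts one pair of long blocks approximately into another, and Sagawa *et al.* [17] obtained such conversions for ergodic states with a Gibbs reference.

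We prove that data processing and estimability alone force a functional to be a function of $D(q\|p)$, and we determine exactly which functions occur. In particular, the Rényi divergences of orders other than one, the Chernoff information, and the reversed and symmetrized divergences have no extension from memoryless pairs with both properties. The plan of bounding a pair between two standard pairs is borrowed from [11]. Since no continuity is assumed, our conversions must be stationary, of finite state, and exact for both sources.

Section II states the main theorem. Section III treats functionals of one source, and Section IV constructs the conversions. The proof is completed in Section V. Section VI gives consequences and examines smaller and larger classes of sources.

## II. Universally Estimable Divergences

### A. Sources

Alphabets are finite and logarithms are natural. A *source* is a stationary ergodic measure on $\chi^{\mathbb Z}$. We write $u$ or $u_\chi$ for the uniform memoryless source, and $\delta_a$ for the source that always emits $a$.

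We use the following standard facts.

- The stationary measures form a compact metrizable convex set under convergence of word probabilities. The sources are its extreme points, and hence form a $G_\delta$ subset.
- The entropy rate is affine and upper semicontinuous, and it equals the average entropy rate of the ergodic components [19, Ch. 8].
- A *B-process* is a stationary coding of an independent and identically distributed (i.i.d.) process. If sources $r_j$ converge to a B-process $r$ and $H(r_j)\to H(r)$, then $r_j\to r$ in Ornstein's $\bar d$ distance. A $\bar d$-limit of B-processes is a B-process [18, Ch. IV].

A *hidden Markov source* has word probabilities

$$p(w)=\pi M_w\mathbf 1,\qquad M_w=M_{w_1}\cdots M_{w_n}.$$

Here the $M_a$ are nonnegative matrices on a finite state set $\mathcal S$, their sum $M$ is stochastic, irreducible, and aperiodic, and $\pi$ is its stationary distribution. As in [4], *Markov sources* have finite order and an irreducible aperiodic state chain, so they are a special case.

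Let $\pi_*=\min_s\pi(s)$, and let $\tau$ be the smallest positive entry of the $M_a$. With the maximum row sum norm,

$$\pi_*\|M_w\|\le p(w)\le\|M_w\|,\qquad p(w)>0\ \Rightarrow\ p(w)\ge\pi_*\tau^{|w|}.\tag{2}$$

Kingman's theorem and the Shannon–McMillan–Breiman (SMB) theorem therefore give (1). Moreover, $D(q\|p)=\infty$ exactly when some word has $q(w)>0=p(w)$. By (1), for every $d<D(q\|p)$ the sets $G_n=\{w\in\chi^n:q(w)>e^{nd}p(w)\}$ satisfy

$$q(G_n)\to1,\qquad p(G_n)\le e^{-nd}.\tag{3}$$

Appendix B shows that $D(q\|p)=0$ only if $q=p$.

### B. Channels

A finite-state channel in state $\sigma$ reads $a$, emits $b$, and moves to $\sigma'$ with probability $W(b,\sigma'|a,\sigma)$. It is *indecomposable* if there is an $N$ such that, for each input word $v$ of length $N$, some state $\sigma_v$ is reached with positive probability from every initial state [6, Theorem 4.6.3]. From now on, *channel* means indecomposable finite-state channel.

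Appendix A shows that a source $q$ has a well-defined output source $Wq$, that $Wp$ is hidden Markov when $p$ is, and that

$$D(Wq\|Wp)\le D(q\|p).\tag{4}$$

Most of our channels are sliding-block functions of the input and of independent noise, where the noise is a stationary, irreducible, aperiodic finite Markov chain. After a delay, which does not affect the output law, such a map is a channel whose state is a window of recent input and noise symbols.

### C. The Main Theorem

Fix any class $\mathcal P$ of hidden Markov sources that contains all memoryless sources on all alphabets. The Markov sources form one such class. Let $F(q\|p)\in[0,\infty]$ be defined for every source $q$ and every $p\in\mathcal P$ on the same alphabet.

- $F$ is *monotone* if $F(Wq\|Wp)\le F(q\|p)$ for every channel $W$ with $Wp\in\mathcal P$.
- $F$ is *estimable* if for each alphabet there are functions $f_n$ such that $f_n(Z^n,X^n)\to F(q\|p)$ in probability for every such pair, when $Z\sim q$ and $X\sim p$ are independent.

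*Theorem 1:* $F$ is monotone and estimable if and only if

$$F(q\|p)=\varphi\big(D(q\|p)\big)\tag{5}$$

for a nondecreasing function $\varphi:[0,\infty]\to[0,\infty]$ that is continuous on $(0,\infty)$. In that case $F$ has an estimator that converges almost surely under arbitrary dependence between $Z$ and $X$.

Neither hypothesis can be dropped. The variational distance between the one-letter marginals is estimable. The indicator that some word has $p(w)>0=q(w)$ is monotone, by the construction in Appendix A. Neither has the form (5).

## III. Estimable Functionals of One Source

### A. Recodings

A *recoding* is a sliding-block code $\Phi:\chi^{\mathbb Z}\to\chi^{\mathbb Z}$ that has a sliding-block inverse and fixes every constant sequence. It preserves entropy, and hence fixes $u$, the only source of maximal entropy. Let $\mathcal K_h$ be the compact set of stationary measures with entropy rate at least $h$.

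*Lemma 1:* If $q$ is a source with $0<H(q)<\log|\chi|$, then its recodings $\Phi q$ are dense in $\mathcal K_{H(q)}$.

*Proof:* We use the marker method of symbolic dynamics [3]. Let $r\in\mathcal K_{H(q)}$. Mixing $r$ slightly with $u$ makes its entropy exceed $H(q)$ and gives every word positive probability. Its Markov approximations are then ergodic, converge to it, and have no smaller entropy. So we may assume that $r$ is ergodic and choose

$$H(q)<h_1<h_2<H(r).$$

Fix $j\ge1$ and $\epsilon>0$. We approximate the $j$-block distribution of $r$ within $6\epsilon$ in variational distance.

*a) The marker.* Let $\mathcal T_0\subset\chi^k$ consist of the words whose empirical $j$-block distribution is within $\epsilon$ of that of $r$. By the ergodic and SMB theorems, we can fix $k\ge j/\epsilon$ such that $|\mathcal T_0|\ge e^{kh_2}+3k$ and the constant words of length $k$ have total $q$-probability below $1/3$. For every large $\ell\ge4k$ there is then a word $m$ of length $\ell$ with

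$$0<q(m)\le e^{-\ell H(q)/2}$$

whose first $k$ letters are not all equal and whose last $k$ letters are not all equal.

A *gap* of a sequence is a maximal interval of positions that lie in no occurrence of $m$. The content of a gap of finite length $n$ belongs to

$$\mathcal U_n=\{v\in\chi^n:\ m\text{ occurs in }mvm\text{ only at the two ends}\}.$$

Choose permutations of finitely many of the sets $\mathcal U_n$ and apply them to all gaps of the corresponding lengths. No occurrence of $m$ is destroyed. A new occurrence would meet an altered gap, and so would be a third occurrence in some $mvm$ with $v\in\mathcal U_n$. The gaps are therefore preserved. This map is a recoding, and the inverse permutations give its inverse.

*b) Target words.* Obtain $\mathcal T$ from $\mathcal T_0$ by deleting the subwords of $m_1^{3k}$, so that $|\mathcal T|\ge e^{kh_2}$. Choose letters $a\ne m_\ell$ and $b\ne m_1$. For $n\ge3\ell$, let $\mathcal V_n$ consist of the words

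$$v=a^\ell\,t_1\cdots t_N\,b^{\,n-\ell-Nk},\qquad N=\lfloor(n-2\ell)/k\rfloor,\quad t_i\in\mathcal T,$$

where the powers denote runs of one letter.

We claim that $\mathcal V_n\subset\mathcal U_n$. A third occurrence of $m$ in $mvm$ can neither end in the run of $a$'s nor begin in the run of $b$'s, so it lies inside $v$. It has fewer than $k$ letters in each run. Its letters $k+1,\dots,3k$ therefore lie in $t_1\cdots t_N$ and contain some $t_i$, contrary to the definition of $\mathcal T$.

*c) Typical gaps.* Call a word $w$ likely if $q(w)\ge e^{-|w|h_1-C}$. By the SMB theorem in both time directions, $C$ can be chosen so that, with probability at least $1-\epsilon$, all the words $Z_{-i}^{-1}$ and $Z_0^{i-1}$, $i\ge1$, are likely. This choice does not depend on $\ell$. Let $\mathcal G_n$ be the set of words of length $n$ that are concatenations of two likely words, possibly empty. Then

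$$|\mathcal G_n|\le(n+1)e^{nh_1+2C}.$$

Choose $K>3$ with $3/K<\epsilon$ and $(1-3/K)h_2>h_1$. For $n\ge K\ell$ we have $Nk\ge(1-3/K)n$. Thus we can fix $\ell$ so large that $|\mathcal V_n|\ge|\mathcal G_n|$ for all $n\ge K\ell$, and also $(K+1)\ell\,q(m)<\epsilon$.

The last quantity bounds the probability that position $0$ lies in an occurrence of $m$ or in a gap shorter than $K\ell$. Since $q(m)>0$, all gaps are finite almost surely. Hence, for a large $n_1$, with probability at least $1-3\epsilon$ position $0$ lies in a gap of some length $n\in[K\ell,n_1]$ with content in $\mathcal G_n$.

For each such $n$, choose a permutation of $\mathcal U_n$ that maps $\mathcal G_n\cap\mathcal U_n$ into $\mathcal V_n$, and let $\Phi$ be the resulting recoding. By the ergodic theorem, a fraction at least $1-5\epsilon$ of the $j$-blocks of $\Phi(Z)$ lies inside the inserted words of $\mathcal T$. The $j$-block distribution of $\Phi q$ is therefore within $6\epsilon$ of that of $r$. □

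### B. Invariants of Recoding

Let $f_n:\chi^n\to[0,1]$ and $g_n(r)=E_r[f_n(Z^n)]$. Write $J(r)=\lim_n g_n(r)$ when the limit exists. Call a source $q$ *stable* if $J(\Phi q)$ exists and has the same value for all recodings $\Phi$.

*Theorem 2:* Suppose that $J$ exists for every B-process on $\chi$. If $q_1,q_2,\dots$ are stable and $H(q_j)\to h\in(0,\log|\chi|)$, then $J(q_j)$ converges. Consequently, on the stable sources with entropy in $(0,\log|\chi|)$, $J$ is a continuous function of entropy.

*Proof:* The argument is a category form of the diagonalization in [13]; for category methods in Ornstein theory, see [15]. Each $g_n$ is continuous and affine. Let $c$ be a limit point of $J(q_j)$, and define the relatively open sets

$$O_N(c)=\{r\in\mathcal K_h:\ |g_n(r)-c|<1/N\text{ for some }n\ge N\}.\tag{6}$$

We show that they are dense. It suffices to approximate a measure $r$ with $H(r)>h$. Pass to a subsequence along which $J(q_j)\to c$. Lemma 1 gives recodings $r_j=\Phi_jq_j\to r$. Since $H(r_j)\to h<\log|\chi|$, there are $t_j\to0$ such that

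$$r_j'=(1-t_j)r_j+t_ju\in\mathcal K_h.$$

Then $r_j'\to r$, and $|g_n(r_j')-g_n(r_j)|\le t_j$ for every $n$. By stability,

$$\limsup_{n\to\infty}|g_n(r_j')-c|\le t_j+|J(q_j)-c|.$$

So $r_j'\in O_N(c)$ for large $j$.

Next, the B-processes contain a dense $G_\delta$ subset of $\mathcal K_h$. Indeed, those of entropy $h$ are dense, by Lemma 1 applied to a memoryless source. At each of them the restriction of $H$ to $\mathcal K_h$ is continuous, by upper semicontinuity. Each therefore has a neighborhood in $\mathcal K_h$ whose ergodic members are within $\bar d$ distance $1/N$ of it. The union of these neighborhoods is open and dense. An ergodic measure that lies in this union for every $N$ is a $\bar d$-limit of B-processes, and hence is a B-process.

If $c$ and $c'$ are limit points of $J(q_j)$, Baire's theorem now gives a B-process lying in every $O_N(c)$ and every $O_N(c')$. Since $g_n$ converges there, $c=c'$. The last assertion follows by interleaving a sequence of stable sources with a constant sequence. □

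## IV. Conversion to and from the Uniform Reference

### A. Overview

Since $D(r\|u)=\log|\chi|-H(r)$, Theorem 2 will identify $F(r\|u)$. The next theorem transfers this information to other references. The uniform sources in its statement are on alphabets that depend on $\epsilon$.

*Theorem 3:* Let $q$ be a source and $p$ a hidden Markov source, with $0<\epsilon<D(q\|p)<\infty$.

a) There is a channel $W$ such that

$$Wp=u,\qquad D(Wq\|u)\ge D(q\|p)-\epsilon.$$

b) There are a source $r$ and a channel $V$ such that

$$Vu=p,\qquad Vr=q,\qquad D(r\|u)\le D(q\|p)+\epsilon.$$

If $p$ is Markov, $r$ can be chosen as the output of a channel with input $q$.

Both constructions use the alphabet $\{0,1,\dots,L\}$. A *segment* is a zero together with the nonzero letters that follow it up to the next zero. Those nonzero letters are its *payload*. Under $u$, zeros occur independently with probability $\theta=1/(L+1)$. Given their positions, the payloads are independent and uniform.

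### B. From the Reference to the Uniform Source

*Proof of Theorem 3a):* Fix $0<d<D(q\|p)$ and $0<\gamma<1$. Lemma 2 below gives sets $G_n$ with $q(G_n)\to1$. For large $n$ and any $\alpha\in[e^{-nd},1/2]$, it also gives a test $t:\chi^n\to[0,1]$ that equals $1$ on $G_n$ and satisfies

$$E_p\big[t(X_1^n)\,\big|\,X_i,\ i\notin\{1,\dots,n\}\big]=\alpha\quad\text{a.s.}\tag{7}$$

Choose $n_0\ge2$ so that, for $n\ge n_0$, these tests exist, $e^{-nd}\le1/4$, and

$$q(G_n)(nd-\log2)-\log2\ge(1-\gamma)nd.\tag{8}$$

Segments of length $n$ occur under $u$ with frequency $\nu_n=\theta^2(1-\theta)^{n-1}$, and $\sum_n n\nu_n=1$. Choose $L\ge e^{2d}$ and then $n_1$ so that $\sum_{n=n_0}^{n_1}n\nu_n\ge1-\gamma$.

For $n_0\le n\le n_1$, select a set $A_n$ of $\lceil L^{n-1}e^{-nd}\rceil$ payloads of length $n-1$. Its share $\alpha_n$ of all such payloads lies in $[e^{-nd},2e^{-nd}]$. Let $t_n$ be the test with $\alpha=\alpha_n$.

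The channel places zeros independently with probability $\theta$, without regard to the input. On a segment of length $n\in[n_0,n_1]$, it reads the input word $w$ in the same positions and draws a bit that equals $1$ with probability $t_n(w)$. The payload is uniform on $A_n$ if the bit is $1$, and uniform on the complement otherwise. All other nonzero letters are independent and uniform. This is a sliding-block function of the input and of finite-valued i.i.d. noise.

Suppose that the input is $p$, and condition on the zeros. By repeated use of (7), the expected product of any finite set of bits is the product of the corresponding $\alpha_n$. The bits are thus independent with these means, so the payloads are independent and uniform. Hence $Wp=u$.

Now suppose that the input is $q$. Given the zeros, the payload of a segment of length $n\in[n_0,n_1]$ has entropy at most

$$(n-1)\log L+\log2-q(G_n)\log(1/\alpha_n).$$

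Every other nonzero letter has entropy at most $\log L$, and the zeros have the same law as under $u$. Subadditivity of entropy and (8) give

$$D(Wq\|u)\ge\sum_{n=n_0}^{n_1}\nu_n\Big(q(G_n)\log\frac1{\alpha_n}-\log2\Big)\ge(1-\gamma)^2d.$$

Take $d$ close to $D(q\|p)$ and $\gamma$ small. □

*Lemma 2:* Let $0<d<d'<D(q\|p)$, and let $G_n$ satisfy (3) with $d'$ in place of $d$. For all large $n$ and every $\alpha\in[e^{-nd},1/2]$, there is a function $t:\chi^n\to[0,1]$ that equals $1$ on $G_n$ and satisfies (7).

*Proof:* The infinite matrix $[p(vv')]$, indexed by pairs of words, has finite rank $\kappa\le|\mathcal S|$, because $p(vv')=(\pi M_v)(M_{v'}\mathbf1)$; see [7]. Choose words $y_1,\dots,y_\kappa$ and $y_1',\dots,y_\kappa'$ such that $\Gamma=[p(y_iy_j')]$ is invertible. For $c:\chi^n\to\mathbb R$, define the matrix

$$\Lambda(c)_{ij}=\sum_{w\in\chi^n}c(w)\,p(y_iwy_j').$$

The chosen rows and columns span all rows and columns of the infinite matrix. Hence $\Lambda(c)=0$ implies $\sum_wc(w)p(vwv')=0$ for all $v,v'$. For (7) it therefore suffices that $\Lambda(t-\alpha)=0$.

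Let $c_{kl}$ be the indicator that $w$ begins with $y_k'$, ends with $y_l$, and is not in $G_n$. Since $p$ is mixing and $p(G_n)\to0$,

$$\Lambda(c_{kl})_{ij}\to p(y_iy_k')\,p(y_ly_j')=\Gamma_{ik}\Gamma_{lj}.$$

The $\kappa^2$ limiting matrices form a basis, because $\Gamma$ is invertible. The entries of $\Lambda(\mathbf1_{G_n})$ are at most $e^{-nd'}$. Thus, for large $n$ and a constant $C$,

$$\Lambda(\mathbf1_{G_n})=\sum_{k,l}\beta_{kl}\Lambda(c_{kl}),\qquad\sum_{k,l}|\beta_{kl}|\le Ce^{-nd'}\le e^{-nd}.$$

Set

$$t=\alpha+(1-\alpha)\Big(\mathbf1_{G_n}-\sum_{k,l}\beta_{kl}c_{kl}\Big).$$

Then $\Lambda(t-\alpha)=0$, and $t=1$ on $G_n$. Outside $G_n$ we have $|t-\alpha|\le\alpha\le1/2$, so $0\le t\le1$. □

### C. From the Uniform Source to the Reference

*Proof of Theorem 3b):* Call a segment of length $n\in\{L,L+1\}$ a *frame*. An *instruction* of length $n$ is a triple $\xi=(s,w,s')$ with $w\in\chi^n$ and positive weight $\mu(\xi)=M_w(s,s')$. For each $n$, the weights are at least $\tau^n$ and sum to $|\mathcal S|$.

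Take $L$ so large that $M^L$ has positive entries and $L^{n-1}\tau^n\ge4|\mathcal S|$ for both values of $n$. We can then assign disjoint sets of payloads to the instructions of length $n$ so that the share $\lambda(\xi)$ assigned to $\xi$ satisfies

$$\frac{\mu(\xi)}{4|\mathcal S|}\le\lambda(\xi)\le\frac{\mu(\xi)}{2|\mathcal S|}.\tag{9}$$

*The channel.* $V$ keeps a hidden state $s\in\mathcal S$ and acts as follows.

1) At a position outside all frames, it emits $a$ and moves to $s'$ with probability $M_a(s,s')$.
2) On a frame whose payload is assigned to an instruction $(s,w,s')$ beginning in the current state, it emits $w$ and moves to $s'$.
3) On any other frame, it draws an instruction $\xi$ of that length beginning in the current state, with probability proportional to $\mu(\xi)-\lambda(\xi)$, and executes it.

Appendix C verifies that this is an indecomposable finite-state channel.

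Suppose that a frame with a uniform payload is entered in state $s$. An instruction $\xi$ beginning in $s$ is executed by rule 2 with probability $\lambda(\xi)$, and by rule 3 with probability $\mu(\xi)-\lambda(\xi)$. The total is $\mu(\xi)$. For every pattern of zeros, $V$ therefore simulates the hidden Markov source, and $Vu=p$.

*The source.* Let $Z\sim q$. Divide time into frames by an independent stationary renewal process with equiprobable spacings $L$ and $L+1$. We attach hidden states to the frame boundaries so that each frame, with its portion of $Z$ and its two boundary states, forms an instruction. Let $\Xi_i$ be the instruction that starts at time $i$, if any. Put $\zeta_i=-\log\mu(\Xi_i)$, with $\zeta_i=0$ if no frame starts at $i$. We claim that $(Z,\Xi)$ can be made stationary with

$$E[\zeta_0]\le S(q\|p)+\frac{\log|\mathcal S|}{L}.\tag{10}$$

To see this, consider the boundaries in $[1,N]$, of which there are at most $N/L+1$. The word between the first and the last has $p$-probability at least $p(Z^N)>0$. Expand that probability as a sum over the boundary states. Some choice of these states makes the product of the weights at least

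$$p(Z^N)\,|\mathcal S|^{-(N/L+1)}.$$

Make such a choice, move the origin to an independent uniform position in $[1,N]$, and take a subsequential weak limit as $N\to\infty$. The limit is stationary and has $Z$-marginal $q$. Its instructions fit together and spell $Z$, since these are local constraints. It satisfies (10) by (1), (2), and bounded convergence.

Given $(Z,\Xi)$, fill each frame with a zero followed by an independent uniform payload from the set assigned to its instruction. Let $\bar r$ be the law of the resulting sequence. A run of $V$ started at a boundary in the attached state always uses rule 2 and emits $Z$. All runs started in the remote past coalesce (Appendix A), so $V\bar r=q$.

The new sequence determines $(Z,\Xi)$ by a sliding-block code. Its entropy rate is therefore that of $(Z,\Xi)$ plus the conditional entropy rate of the payloads. Frames have frequency at most $1/L$, so (9) gives

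$$H(\bar r)\ge H(q)+\Big(1-\frac1L\Big)\log L-\frac{\log(4|\mathcal S|)}L-E[\zeta_0].$$

Combining this with (10),

$$\log(L+1)-H(\bar r)\le D(q\|p)+\frac{1+\log(4L|\mathcal S|^2)}{L}.\tag{11}$$

Since $q$ is ergodic, almost every ergodic component $r$ of $\bar r$ has $Vr=q$. Some such component has $H(r)\ge H(\bar r)$. For large $L$, (11) is the required bound.

If $p$ is Markov of order $m$, take as states the words of length $m$ with positive probability, and attach $Z_{i-m}^{i-1}$ to a boundary at $i$. Then $E[\zeta_0]=S(q\|p)$, and no limit is needed. In this case $\bar r$ is a sliding-block function of $Z$, the aperiodic renewal chain, and i.i.d. noise, and we take $r=\bar r$. □

## V. Proof of Theorem 1

### A. Necessity

Let $F$ be monotone and estimable. After composing with an increasing homeomorphism, we may assume that $F$ and its estimators take values in $[0,1]$. For a fixed reference $p$, average $f_n(z^n,X^n)$ over $X\sim p$. By bounded convergence, the resulting statistics satisfy the hypothesis of Theorem 2, with $J(q)=F(q\|p)$.

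*1) Uniform references.* A recoding and its inverse are channels that fix $u$. Monotonicity therefore makes every source stable for $F(\cdot\|u)$. By Theorem 2,

$$F(r\|u_\chi)=\varphi_\chi\big(D(r\|u_\chi)\big)\qquad\text{if }0<D(r\|u_\chi)<\log|\chi|,$$

where $\varphi_\chi$ is continuous on $(0,\log|\chi|)$.

Adjoining an independent uniform coordinate and deleting it are both channels. Adjoining one thus changes neither $F$ nor $D$. It follows that $\varphi_\chi$ and $\varphi_{\chi'}$ are both restrictions of $\varphi_{\chi\times\chi'}$. These functions therefore define one continuous function $\varphi$ on $(0,\infty)$, and

$$F(r\|u)=\varphi\big(D(r\|u)\big)\qquad\text{whenever }D(r\|u)>0.\tag{12}$$

Sources of zero entropy are covered by first adjoining a uniform coordinate.

The channel that replaces each letter by a uniform one with probability $t$ fixes $u$. As $t$ goes from $0$ to $1$, it takes the divergence of a memoryless source continuously to zero. Hence $\varphi$ is nondecreasing.

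*2) Finite positive divergence.* Write $D=D(q\|p)$ and take $W,V,r$ from Theorem 3. By (4), $D(r\|u)\ge D>0$. Monotonicity and (12) give

$$\varphi(D-\epsilon)\le F(Wq\|u)\le F(q\|p)\le F(r\|u)\le\varphi(D+\epsilon).$$

Letting $\epsilon\to0$ proves (5).

*3) Zero divergence.* Here $q=p$. The channel that ignores its input and emits $p$ maps every pair to $(p,p)$. Thus $F(p\|p)$ is the minimum of $F$, whatever $p$ is. Define $\varphi(0)$ to be this minimum.

*4) Infinite divergence.* Define $\varphi(\infty)=F(\delta_1\|\delta_0)$ on the binary alphabet. We first show that

$$F(r\|\delta_0)=\varphi(\infty)\qquad\text{whenever }H(r)>0.\tag{13}$$

Adding an unused letter can be done and undone by channels, so we may assume that $H(r)\le\log(|\chi|-1)$. Choose a memoryless source $r'$ of the same entropy that never emits $0$. Recodings fix $\delta_0$, so Theorem 2 gives $F(r\|\delta_0)=F(r'\|\delta_0)$. The pairs $(r',\delta_0)$ and $(\delta_1,\delta_0)$ are obtained from each other by memoryless channels. This proves (13).

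Now take any pair $(q,p)$. Let $r$ be $q$ with an independent fair bit adjoined to each letter, and let $0$ be a new letter. Consider the channel that runs a copy of $p$ internally, emits the current letter of that copy on input $0$, and emits the first coordinate of any other input. It maps $(r,\delta_0)$ to $(q,p)$. Hence $F(q\|p)\le\varphi(\infty)$ for all pairs.

Finally, let $D(q\|p)=\infty$, and choose $w$ with $q(w)>0=p(w)$. Let $W$ emit a fair bit whenever the latest inputs spell $w$, and $0$ otherwise. Then $Wp=\delta_0$ and $H(Wq)\ge q(w)\log2>0$. By (13), $F(q\|p)\ge\varphi(\infty)$.

This proves (5) in all cases. The function $\varphi$ is nondecreasing on $[0,\infty]$, because its end values are the minimum and the maximum of $F$.

### B. Sufficiency

A functional of the form (5) is monotone by (4). Since $\varphi$ may jump at its endpoints, we need an estimator of $D$ that is eventually exact when $D$ is $0$ or $\infty$. A plug-in method suffices. Let $k=\lceil\log\log n\rceil$.

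a) Compute the sliding frequencies $\hat q(w)$ in $z^n$ and $\hat p(w)$ in $x^n$ for all words with $|w|\le k$.

b) If $|\hat q(w)-\hat p(w)|\le2n^{-1/3}$ for all these words, output $\hat D_n=0$.

c) Otherwise output $\hat D_n=\max\{0,\hat S_n-\hat H_n\}$. Here $\hat H_n$ is the Lempel–Ziv entropy estimate from $z^n$, which converges almost surely for every source [18, Sec. II.2], and

$$\hat S_n=-\frac1k\sum_{|w|=k,\ \hat q(w)>0}\hat q(w)\log\hat p(w)\in[0,\infty].$$

By (16) in Appendix B and the Borel–Cantelli lemma, almost surely for all large $n$,

$$\max_{|w|\le k}|\hat p(w)-p(w)|\le n^{-1/3}.\tag{14}$$

If $q=p$, the same bound holds for $\hat q$, and $\hat D_n=0$ eventually. If $q\ne p$, the ergodic theorem shows that step c) is eventually used. If $D=\infty$, some word occurs in $Z$ and never in $X$, so $\hat D_n=\infty$ eventually.

In the remaining case, (2) and (14) allow us to replace $\hat p$ by $p$ in $\hat S_n$ with error $o(1)$. The variables $\psi_k=-\frac1k\log p(Z^k)$ are uniformly bounded and converge almost surely to $S(q\|p)$. For every fixed $K$, the ergodic theorem gives

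$$\limsup_{n\to\infty}|\hat S_n-S(q\|p)|\le E\Big[\sup_{k\ge K}|\psi_k-S(q\|p)|\Big]\quad\text{a.s.}$$

The right side tends to zero as $K\to\infty$.

Thus $\varphi(\hat D_n)\to\varphi(D)$ in every case. Each exceptional null set concerns $Z$ alone or $X$ alone, so their joint law is immaterial. This completes the proof of Theorem 1. □

## VI. Consequences and Other Classes of Sources

### A. Additive, Symmetric, and Rényi Divergences

*Corollary 1:* Let $F$ be monotone and estimable.

a) If $F$ is additive over products of memoryless pairs and takes some value in $(0,\infty)$, then $F=cD$ for a constant $c\in(0,\infty)$.

b) If $F$ is symmetric on memoryless pairs, then $F(q\|p)$ depends only on whether $q=p$.

*Proof:* In a), $\varphi(a+b)=\varphi(a)+\varphi(b)$ on $[0,\infty]$. Thus $\varphi(0)$ and $\varphi(\infty)$ lie in $\{0,\infty\}$, and the finite positive value is taken in $(0,\infty)$. A nondecreasing additive function with such a value is linear.

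In b), let $p$ be memoryless with $p(1)=e^{-d}$, where $0<d<\infty$. Then $D(\delta_1\|p)=d$ and $D(p\|\delta_1)=\infty$. Hence $\varphi(d)=\varphi(\infty)$. □

The symmetrized divergence used for language trees in [4] therefore depends on structural assumptions about both sources. For Rényi divergence we obtain a statement about any estimator, with no data processing hypothesis.

*Corollary 2:* Let $|\chi|\ge3$ and $\alpha\in(0,\infty)\setminus\{1\}$. An estimator that is consistent for the Rényi divergence rate $D_\alpha(q\|u)$ for all hidden Markov $q$ fails to converge in probability for some B-process.

*Proof:* We have $D_\alpha(q\|u)=\log|\chi|-H_\alpha(q)$. Under a recoding, each block of either process is a function of a boundedly longer block of the other. Recodings therefore preserve the Rényi entropy rate $H_\alpha$. They also map memoryless sources to hidden Markov sources, so memoryless sources are stable for the estimator, rescaled to $[0,1]$.

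If the estimator converged for all B-processes, Theorem 2 would give equal values of $H_\alpha$ to all memoryless sources of entropy $\log2$. This is false: $H_\alpha=\log2$ for a fair choice between two letters, but not for a source that is nonuniform on its support. □

### B. Restricting the First Source

The uniqueness in Theorem 1 does not depend on imposing monotonicity at pathological sources. Let $\mathcal Q$ be any nonempty class of sources closed under channels, such as the hidden Markov sources or the B-processes.

*Theorem 4:* Let $\mathcal P$ be the class of Markov sources, and let $F$ be defined and monotone on $\mathcal Q\times\mathcal P$. Suppose that an estimator is consistent for $F$ on these pairs, and that it converges in probability to some limit whenever $q$ is a B-process and $p\in\mathcal P$. Then (5) holds on $\mathcal Q\times\mathcal P$, with $\varphi$ as in Theorem 1.

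*Proof:* Theorem 2 requires convergence only at B-processes and at recodings of the sources being compared. In Section V-A, every first argument of $F$ is memoryless or is obtained from a given source by channels. For the source $r$ in step 2), this is the last assertion of Theorem 3. All these sources belong to $\mathcal Q$, so the same proof applies. □

### C. Enlarging the Class of References

Ryabko [16] showed that equality of two B-processes cannot be tested consistently. The next theorem rules out every nonconstant monotone functional when both sources are arbitrary.

*Theorem 5:* A functional that is defined, monotone, and estimable on all pairs of stationary ergodic sources is constant.

*Proof:* Normalize $F$ and its estimators to $[0,1]$. The expectation $g_n(q,p)$ of the estimator is defined for all stationary measures. It is continuous, and it is affine in each argument. For hidden Markov references, $F=\varphi(D)$ by Theorem 1.

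We use the argument following (6) in this form. Suppose that a sequence of continuous functions on the stationary binary measures converges at every source. Then at most one number $c$ has the property that every nonempty open set contains measures at which the limit exists and is arbitrarily close to $c$. This follows from Baire's theorem, since the sources form a dense $G_\delta$.

First apply this to $p\mapsto g_n(\delta_1,p)$. Markov sources with positive transition probabilities are dense, and each has two kinds of hidden Markov approximation $p'$.

- Overwrite it with $0$ at the points of an independent renewal process with spacings $L$ and $L+1$, for large $L$. Then $D(\delta_1\|p')=\infty$.
- Overwrite it with $1$ while an independent two-state chain is on. Let the chain turn off with probability $\gamma$ and on with probability $\gamma^2$, for small $\gamma$. Then $0<D(\delta_1\|p')\le-\log(1-\gamma)$.

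Hence $\varphi(0+)=\varphi(\infty)$, and $\varphi$ is constant on $(0,\infty]$.

Next apply it to $r\mapsto g_n(r,r)$. The limit is $\varphi(0)$ at every Markov source. It is $(\varphi(0)+\varphi(\infty))/2$ at every equal mixture of two distinct Markov sources. Both sets are dense, so $\varphi$ is a constant $c$.

Finally, let $(q,p)$ be arbitrary. A channel with constant output gives $F(q\|p)\ge c$. For the reverse inequality, adjoin fair bits to both sources and write them on disjoint alphabets $\chi_1$ and $\chi_2$, with an unused letter in $\chi_2$. The resulting pair $(q',p')$ maps to $(q,p)$ by a memoryless channel, and $0<H(p')<\log|\chi_2|$.

A recoding of $\chi_2$ extends to a sliding-block code on $\chi_1\cup\chi_2$ that fixes $q'$: leave a letter unchanged unless its whole window lies in $\chi_2$. The same holds for its inverse. Theorem 2 therefore applies to $r\mapsto F(q'\|r)$ on $\chi_2$, with every source stable. If $p''$ is memoryless on $\chi_2$ and $H(p'')=H(p')$, then

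$$F(q\|p)\le F(q'\|p')=F(q'\|p'')=c.\qquad\square$$

## Appendix A

We construct the stationary output of a channel by coupling from the past [14]. At each time, draw a table that lists an independent sample of $W(\cdot,\cdot|a,\sigma)$ for every $(a,\sigma)$.

Consider an input word $v$ of length $N$. With positive probability, the tables send every time–state pair from which $\sigma_v$ can be reached at the end of $v$ to another such pair. All runs then coalesce. This probability is bounded below over the finitely many $v$. So, for every input, coalescence almost surely occurs infinitely often in the past.

The output at a given time is therefore the same for all runs started sufficiently early, and it is determined by finitely many inputs and tables. It is a stationary function of the input and of i.i.d. noise. Hence channels preserve ergodicity and the class of B-processes, and they commute with mixtures.

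For a hidden Markov input, the hidden state and the channel state together form a finite Markov chain. One pair can be reached from all pairs in the same number of steps: steer the hidden chain to a fixed state, let it follow a fixed path emitting some $v$, and steer the channel to $\sigma_v$. The chain thus has a single closed class, which is aperiodic. Hence $Wp$ is hidden Markov.

To prove (4), choose $v$ of length $N$ with $q(v)>0$. Let $\eta>0$ bound from below the probability of reaching $\sigma_v$ on input $v$, and let $W_v$ denote the channel started in $\sigma_v$. For every source $r$ and every set $E$ of output words of length $n$,

$$Wr(E)\ge\eta\sum_{w\in\chi^n}r(vw)\,W_v(E|w).\tag{15}$$

Suppose that $D(q\|p)<d<d'<D(Wq\|Wp)$. By (3), there are sets $E_n$ with $Wq(E_n)\to1$ and $Wp(E_n)\le e^{-nd'}$. By (1), $q(vw)\le e^{nd}p(vw)$ outside a set of $q$-probability $o(1)$. Splitting $q(v)$ and applying (15) twice gives

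$$q(v)=\sum_wq(vw)\big[W_v(E_n|w)+W_v(E_n^c|w)\big]\le o(1)+\frac{e^{n(d-d')}+Wq(E_n^c)}{\eta}\to0,$$

which is a contradiction.

## Appendix B

Let $p$ be hidden Markov, and reveal its states and letters one at a time. Each step changes the conditional expectation of the number of occurrences of $w$ in $X^n$ by at most $|w|+C$, where $C$ depends only on $p$. Indeed, at most $|w|$ occurrences contain the current position, and the effect on later occurrences decays geometrically. Azuma's inequality gives a constant $c>0$ such that, for $n\ge2|w|$,

$$\Pr\{|\hat p(w)-p(w)|>\epsilon\}\le2\exp\big(-cn\epsilon^2/|w|^2\big).\tag{16}$$

Suppose that $|q(w)-p(w)|=2\epsilon>0$. Let $E_n$ be the set of words of length $n$ in which the frequency of $w$ differs from $p(w)$ by more than $\epsilon$. Then $q(E_n)\to1$, while $p(E_n)$ decays exponentially by (16). By (1), $q(E_n)\le o(1)+e^{nd}p(E_n)$ for every $d>D(q\|p)$. Therefore $D(q\|p)>0$.

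## Appendix C

We realize the channel $V$ of Section IV-C with delay $L+1$. This lets it recognize a frame before emitting the first letter of that frame. Its state consists of the last $2L+2$ inputs, the letters already chosen but not yet emitted, and the hidden state that follows those letters. The stored inputs determine how many letters should be waiting, and we admit only states with that number of waiting letters.

Fix an input word $v$ of length $5L+1$. Either a frame begins at one of the positions $L+1,\dots,3L$, or all the positions $2L+1,\dots,3L$ are outside frames. Which case occurs depends only on $v$.

In the first case, let $s^*$ be the final state of the instruction carried by that frame, or any fixed state if it carries none. Let the frame have length $n$ and be entered in state $s$. Rule 2 leads to $s^*$. By (9), rule 3 leads to $s^*$ with probability at least $M^n(s,s^*)/2>0$.

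In the second case, any fixed state $s^*$ is reached at position $3L$ with positive probability, because $M^L$ has positive entries.

When the output for the last position of this frame or interval has been emitted, no letters are waiting and all stored inputs come from $v$. The full channel state is then the same for every initial state. Following any one possible path through the rest of $v$ gives the required state $\sigma_v$.

## References

[1] N. Barnfield, R. Grondin, G. Pozzoli, and R. Raquépas, "Ziv–Merhav estimation for hidden-Markov processes," in *Proc. IEEE Int. Symp. Information Theory*, Athens, Greece, 2024; arXiv:2408.08809.

[2] D. Benedetto, E. Caglioti, and V. Loreto, "Language trees and zipping," *Phys. Rev. Lett.*, vol. 88, 048702, 2002.

[3] M. Boyle, D. Lind, and D. Rudolph, "The automorphism group of a shift of finite type," *Trans. Amer. Math. Soc.*, vol. 306, pp. 71–114, 1988.

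[4] H. Cai, S. R. Kulkarni, and S. Verdú, "Universal divergence estimation for finite-alphabet sources," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, pp. 3456–3475, 2006.

[5] G. Cristadoro, M. Degli Esposti, V. Jakšić, and R. Raquépas, "On a waiting-time result of Kontoyiannis: Mixing or decoupling?" *Stochastic Process. Appl.*, vol. 166, 104222, 2023.

[6] R. G. Gallager, *Information Theory and Reliable Communication*. New York: Wiley, 1968.

[7] E. J. Gilbert, "On the identifiability problem for functions of finite Markov chains," *Ann. Math. Statist.*, vol. 30, pp. 688–697, 1959.

[8] Y. Gutman and M. Hochman, "On processes which cannot be distinguished by finite observation," *Israel J. Math.*, vol. 164, pp. 265–284, 2008.

[9] I. Kontoyiannis, "Asymptotic recurrence and waiting times for stationary processes," *J. Theoret. Probab.*, vol. 11, pp. 795–811, 1998.

[10] M. Li, X. Chen, X. Li, B. Ma, and P. Vitányi, "The similarity metric," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, pp. 3250–3264, 2004.

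[11] K. Matsumoto, "Reverse test and characterization of quantum relative entropy," arXiv:1010.1030, 2010.

[12] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, vol. 89, pp. 475–506, 2021.

[13] D. Ornstein and B. Weiss, "Entropy is the only finitely observable invariant," *J. Mod. Dyn.*, vol. 1, pp. 93–105, 2007.

[14] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Structures Algorithms*, vol. 9, pp. 223–252, 1996.

[15] D. J. Rudolph, *Fundamentals of Measurable Dynamics*. Oxford, U.K.: Oxford Univ. Press, 1990.

[16] D. Ryabko, "Discrimination between B-processes is impossible," *J. Theoret. Probab.*, vol. 23, pp. 565–575, 2010.

[17] T. Sagawa, P. Faist, K. Kato, K. Matsumoto, H. Nagaoka, and F. G. S. L. Brandão, "Asymptotic reversibility of thermal operations for interacting quantum spin systems via generalized quantum Stein's lemma," *J. Phys. A*, vol. 54, 495303, 2021.

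[18] P. C. Shields, *The Ergodic Theory of Discrete Sample Paths*. Providence, RI: Amer. Math. Soc., 1996.

[19] P. Walters, *An Introduction to Ergodic Theory*. New York: Springer-Verlag, 1982.

[20] J. Ziv and N. Merhav, "A measure of relative entropy between individual sequences with application to universal classification," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, pp. 1270–1279, 1993.
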